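\documentclass[amsmath,amssymb]{revtex4}

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\mathbf{l}}

\begin{document}

\title{A Short Proof of the Replication Bound for Sticky Nanopore Channels,\\ with a Corrected Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Duda, Szpankowski and Grama model a nanopore sequencer as a sticky channel, which changes the lengths of runs of identical bases. They argue that about $\ln(n)/d^{min}$ reads determine a random sequence of length $n$, where $d^{min}$ is the least Kullback-Leibler divergence between two rows of the channel. This constant is incorrect in general. We give a short, self-contained proof of the corrected theorem, in which $d^{min}$ is replaced by the infimum $C$ of the Chernoff informations between rows. For an i.i.d.\ source and any sticky or substitution-only channel with $C<\infty$, one chain of inequalities shows that: (i) with a fixed number of reads, the probability of accurate reconstruction decays exponentially in $n$; (ii) the entropy per base left by $c$ reads, in the limit of long sequences, is $e^{-cC+o(c)}$; and (iii) the number of reads needed is $(1+o(1))\ln(n)/C$ if $C>0$, while $O(\ln n)$ reads do not suffice if $C=0$.

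The main tools are the inequalities of H\"older and Jensen and the weak law of large numbers. Run lengths are unbounded, and the decoder may know $n$. For the exponential error model with parameter $1/2$, the threshold is about $19\ln n$ rather than $5.2\ln n$. For the independent insertion-deletion model it has order $\ln^2 n$.
\end{abstract}

\maketitle

\section{Introduction}

A nanopore sequencer has difficulty counting consecutive identical bases. Duda, Szpankowski and Grama~\cite{DSG} capture this by a channel that turns a block of $k$ equal symbols into a block of $l\ge1$ of them with probability $q_{kl}$. They ask how many independent reads $c$ determine an i.i.d.\ sequence of length $n$. Their main result, Eq.~(25) of~\cite{DSG}, is that the entropy of the sequence given its reads behaves like $n\exp(-c\,d^{min})$, so that $c\approx\ln(n)/d^{min}$ reads are needed. Here $d^{min}$ is the minimum, assumed to exist, of the divergences $d_{kk'}=\sum_l q_{kl}\ln(q_{kl}/q_{k'l})$ over $k\ne k'$. Their Eq.~(26) is the analogue for substitution errors.

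This statement is false as written, so it must be corrected before it can be proved. Its derivation evaluates an expectation at the typical histogram of the reads of a block. The expectation is in fact governed by rare histograms, under which two block lengths are about equally likely. Section~\ref{models} shows that $\ln(n)/d^{min}$ reads fail with probability tending to one, even for the first example of~\cite{DSG}.

The correct exponent is the infimum $C$ of the pairwise Chernoff informations, as is known for memoryless channels with finite alphabets~\cite{Lev,KH,RW}. We prove this for an i.i.d.\ source and every sticky or substitution-only channel with $C<\infty$. (If $C=\infty$, one read suffices.) Our Theorem~\ref{main} gives: (i) exponential decay of the success probability for fixed $c$; (ii) the exact exponent of the residual entropy; and (iii) the sharp threshold $\ln(n)/C$ when $C>0$. Thus the logarithmic law of~\cite{DSG} holds, in both directions, exactly when $0<C<\infty$.

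The proof consists of three short lemmas. It needs no types, Stirling approximation, Sanov's theorem, Fano's inequality or truncation of the block lengths. The half of Chernoff's theorem that we need is proved in a few lines, with no case distinctions.

\section{Approach}

\paragraph{Accurate and Unique Reconstruction.} Following~\cite{DSG}, we use two criteria. Accurate reconstruction asks that the best decoder succeed with probability $\Pi$ near one. Unique reconstruction asks that the entropy $H(X|Y)$ of the input given the reads be small. Jensen's inequality gives $\ln(1/\Pi)\le H(X|Y)$. It is therefore enough to bound $\ln(1/\Pi)$ from below and $H(X|Y)$ from above.

\paragraph{Erased Blocks.} Two block lengths share part of their output distribution. When the reads of a block come from the shared part, its length is in effect erased. The lengths of erased blocks can be permuted without changing the likelihood or the total length. This gives the lower bound, and it removes the need to treat the blocks as independent.

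\paragraph{Pairwise Comparison.} The inequality $\ln(1+x)\le x^\lambda/\lambda$ bounds the entropy of a block by a sum over pairs of lengths. Each term factorizes over the reads, and the geometric law of the lengths makes the sum converge. This gives the upper bound.

\section{Methods}

\subsection{Notation and Theoretical Model}

The input $X$ consists of $n$ independent symbols from a finite alphabet, with probabilities $0<p_s<1$. We write $X=s_1^{k_1}\cdots s_N^{k_N}$ with $k_i\ge 1$ and $s_{i+1}\ne s_i$, and call the factors blocks. In an infinite sequence, a block of the symbol $s$ has length $k$ with probability
\[
P_{sk}=p_s^{k-1}(1-p_s).
\]
Logarithms are natural. Constants may depend on the source and the channel, but not on $n$ or $c$.

\subsection{Sticky Insertion-Deletion Channel}

Let $(q_{kl})_{k,l\ge1}$ be any stochastic matrix. A read replaces each block $s^k$, independently, by $s^l$ with probability $q_{kl}$. Let $Y$ denote $c$ independent reads of $X$. Then $Y$ reveals $s_1,\dots,s_N$ and, for each block $i$, a vector $\bl_i$ of $c$ observed lengths. A block of length $k$ produces $\bl=(l^1,\dots,l^c)$ with probability
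\[
Q_k(\bl)=q_{kl^1}\cdots q_{kl^c}.
\]
Let $\Pi=\E\max_x\Pr(x|Y)$ be the success probability of the best decoder, which knows $n$.

The posterior law of a single block length, and its entropy, are
\[
W_s(k|\bl)=\frac{P_{sk}Q_k(\bl)}{\sum_{k'}P_{sk'}Q_{k'}(\bl)},\qquad
h_s(c)=\sum_{k,\bl}P_{sk}Q_k(\bl)\ln\frac1{W_s(k|\bl)} .
\]
Put $h(c)=\sum_s p_s(1-p_s)h_s(c)$. The quantity studied in~\cite{DSG} is $nh(c)$, which treats the blocks as independent. We bound both $nh(c)$ and the exact entropy $H(X|Y)$.

For $k\neq k'$ and $0\le\lambda\le1$, define
\[
Z_{kk'}(\lambda)=\sum_{l:\;q_{kl}q_{k'l}>0}q_{kl}^{1-\lambda}q_{k'l}^{\lambda},\qquad
C_{kk'}=-\ln\min_{0\le\lambda\le1}Z_{kk'}(\lambda),\qquad
C=\inf_{k\ne k'}C_{kk'} .
\]
Each term of $Z_{kk'}$ is at most $(1-\lambda)q_{kl}+\lambda q_{k'l}$. Hence $Z_{kk'}$ is continuous and at most $1$, and the minimum exists. By H\"older's inequality, $Z_{kk'}$ is log-convex. The number $C_{kk'}=C_{k'k}$ is the Chernoff information between rows $k$ and $k'$. If $C=\infty$, the rows have disjoint supports and one read determines $X$.

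\subsection{Accurate Reconstruction}

Fix two lengths $k<k'$, and define their overlap after $c$ reads by
\[
\omega_c=\sum_{\bl}\mu(\bl),\qquad \mu(\bl)=\min\{Q_k(\bl),Q_{k'}(\bl)\}.
\]

\subsubsection{Erasing Blocks}

\begin{lemma}\label{erase}
For every symbol $s$ and all $n,c\ge1$,
\[
\ln\frac1\Pi\ \ge\ \frac{(1-p_s)^2p_s^{k'}}{2(k'+2)}\;n\,\omega_c-2 .
\]
\end{lemma}

\begin{proof}
Given $X$ and $Y$, mark each block $i$ equal to $s^k$ or $s^{k'}$, independently, with probability $\mu(\bl_i)/Q_{k_i}(\bl_i)$. Given $X$ alone, these blocks are then marked independently with probability $\omega_c$. Let $a$ and $b$ count the marked blocks of lengths $k$ and $k'$.

The joint probability of the input $x$, the reads and the marks is $\Pr(X=x)$ times one factor for each block. A marked block contributes $\mu(\bl_i)$, whichever of the two lengths it has. Permuting the lengths of the marked blocks also preserves the number of occurrences of each symbol, and hence $n$ and $\Pr(X=x)$. So given $Y$, the marks, the unmarked lengths, $a$ and $b$, the input is uniform on $\binom{a+b}{a}\ge2^{\min(a,b)}$ sequences. Therefore
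\[
\Pi\le\E\,2^{-a}+\E\,2^{-b}.
\]

Cut $\lfloor n/(k'+2)\rfloor$ disjoint windows of length $k'+2$ out of $X$. Independently, each is a marked $s^{k'}$ flanked by two symbols other than $s$ with probability $\theta=(1-p_s)^2p_s^{k'}\omega_c$. Thus
\[
\E\,2^{-b}\le(1-\theta/2)^{\lfloor n/(k'+2)\rfloor}\le\exp\Big(\frac12-\frac{n\theta}{2(k'+2)}\Big).
\]
The same argument for $a$ gives a bound at least as strong, since $k<k'$. Finally, $\frac12+\ln2<2$.
\end{proof}

\subsubsection{The Probability of an Erasure}

\begin{lemma}\label{overlap}
If $C_{kk'}<\infty$ and $\eta>0$, there is $\gamma>0$ such that $\omega_c\ge\gamma\,e^{-c(C_{kk'}+\eta)}$ for all $c\ge1$.
\end{lemma}

\begin{proof}
Let $\lambda$ minimize $Z=Z_{kk'}$ on $[0,1]$. On the common support of the two rows, define a probability distribution $r$ and functions $U,V$ by
\[
r_l=\frac{q_{kl}^{1-\lambda}q_{k'l}^{\lambda}}{Z(\lambda)},\qquad
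q_{kl}=Z(\lambda)\,r_l\,e^{U(l)},\qquad
q_{k'l}=Z(\lambda)\,r_l\,e^{V(l)} .
\]
For $0\le t\le1$, minimality shows that
\[
\E_r\,e^{tU}=\frac{Z((1-t)\lambda)}{Z(\lambda)}\qquad\text{and}\qquad
\E_r\,e^{tV}=\frac{Z((1-t)\lambda+t)}{Z(\lambda)}
\]
both lie in $[1,\infty)$. As $t\downarrow0$, the quotient $(e^{tU}-1)/t$ decreases to $U$. Monotone convergence gives $0\le\E_rU<\infty$, and likewise $0\le \E_rV<\infty$.

Draw $l^1,\dots,l^c$ independently from $r$. By the weak law of large numbers, for large $c$, both $\sum_jU(l^j)$ and $\sum_jV(l^j)$ are at least $-\eta c$ with probability at least $1/2$. For every such $\bl$,
\[
\mu(\bl)\ge Z(\lambda)^c\,e^{-\eta c}\,r_{l^1}\cdots r_{l^c}.
\]
Summing gives $\omega_c\ge\frac12e^{-c(C_{kk'}+\eta)}$ for large $c$. Since $\omega_c>0$ for every $c$, a smaller constant covers the remaining values.
\end{proof}

\subsection{Fundamental Bounds for Unique Reconstruction}

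\subsubsection{Entropy of the Blocks}

\begin{lemma}\label{entropy}
Let $\kappa=\max_s(1-p_s)^{-2}$, let $0<\delta<1/2$, and suppose $C<\infty$. Then
\[
H(X|Y)\le\kappa\,n\,h(c),\qquad
h_s(c)\le\frac1\delta\Big(\sum_kP_{sk}^{\delta}\Big)^2e^{-c(1-2\delta)C}.
\]
\end{lemma}

\begin{proof}
Given $Y$, the product $\prod_iW_{s_i}(k_i|\bl_i)$ has total mass at most one on the possible inputs. By Gibbs' inequality,
\[
H(X|Y)\le\E\sum_i\ln\frac1{W_{s_i}(k_i|\bl_i)}.
\]
The expected number of blocks $s^k$ in $X$ is at most $np_s^k=nP_{sk}\,p_s/(1-p_s)$. So the right side is at most $n\sum_s h_s(c)\,p_s/(1-p_s)\le\kappa nh(c)$.

For $x\ge0$ and $0<\lambda\le1$ we have $(1+x)^\lambda\le1+x^\lambda\le e^{x^\lambda}$, that is, $\ln(1+x)\le x^\lambda/\lambda$. Also, $\ln(1+\sum_jx_j)\le\sum_j\ln(1+x_j)$ for $x_j\ge0$. Apply these to
\[
\frac1{W_s(k|\bl)}=1+\sum_{k'\ne k}\frac{P_{sk'}Q_{k'}(\bl)}{P_{sk}Q_k(\bl)},
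\]
with any exponent $\lambda=\lambda_{kk'}\in(0,1)$ for each pair. Multiplying by $P_{sk}Q_k(\bl)$ and summing gives
\begin{equation}\label{pairs}
h_s(c)\le\sum_{k}\sum_{k'\ne k}\frac1\lambda\,P_{sk}^{1-\lambda}P_{sk'}^{\lambda}\,Z_{kk'}(\lambda)^c .
\end{equation}
Take $\lambda=(1-2\delta)\lambda^*+2\delta\cdot\frac12$, where $\lambda^*$ minimizes $Z_{kk'}$. Then $\delta\le\lambda\le1-\delta$, so $P_{sk}^{1-\lambda}P_{sk'}^{\lambda}/\lambda\le P_{sk}^\delta P_{sk'}^\delta/\delta$. Log-convexity and $Z_{kk'}(\frac12)\le1$ give $Z_{kk'}(\lambda)\le e^{-(1-2\delta)C}$.
\end{proof}

\subsubsection{The Number of Reads}

\begin{theorem}\label{main}
Consider an i.i.d.\ source and a sticky channel with $C<\infty$, and let $C_-<C<C_+$ be real numbers. There are constants $\alpha,\beta>0$ such that, for all $n,c\ge1$,
\begin{equation}\label{chain}
\alpha\,n\,e^{-cC_+}-2\ \le\ \ln\frac1\Pi\ \le\ H(X|Y)\ \le\ \kappa\,n\,h(c)\ \le\ \beta\,n\,e^{-cC_-}.
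\end{equation}
\end{theorem}

\begin{proof}
Choose $k<k'$ with $C_{kk'}<C_+$. Lemmas~\ref{erase} and~\ref{overlap} give the first inequality. The second is Jensen's inequality: $\Pi\ge\E\Pr(X|Y)\ge e^{-H(X|Y)}$. The last two are Lemma~\ref{entropy} with $(1-2\delta)C\ge C_-$. The geometric series $\sum_kP_{sk}^\delta$ is finite.
\end{proof}

\begin{corollary}\label{cor}
Under the same assumptions, the following hold.
\begin{enumerate}
\item[(i)] For fixed $c$, both $\ln(1/\Pi)$ and $H(X|Y)$ are $\Theta(n)$ as $n\to\infty$.
\item[(ii)] As $c\to\infty$, $h(c)=e^{-cC+o(c)}$. The same is true of the lower and upper limits of $H(X|Y)/n$ as $n\to\infty$.
\item[(iii)] Let $C>0$, fix $0<\eta<1$, and let $n\to\infty$. If $c\ge(1+\eta)\ln(n)/C$, then $\Pi\to1$, while $H(X|Y)$ and $nh(c)$ tend to $0$. If $c\le(1-\eta)\ln(n)/C$, then $\Pi\to0$, while $H(X|Y)$ and $nh(c)$ tend to infinity.
\item[(iv)] If $C=0$, the second conclusion of (iii) holds whenever $c=O(\ln n)$.
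\end{enumerate}
\end{corollary}

\begin{proof}
For (i) and (ii), divide \eqref{chain} by $n$ and let $n\to\infty$. For (ii), (iii) and (iv), take $C_-$ and $C_+$ close enough to $C$.
\end{proof}

Each lemma treats one symbol at a time. The matrix $q_{kl}$ may therefore depend on $s$, provided that the infimum defining $C$ also runs over $s$.

\paragraph{The substitution-only case.} Now let each symbol $s$ be read as $\ell$ with probability $q_{s\ell}$, independently across positions and reads. Define $Q_s$, $C$ and $\omega_c$ from these rows. Let $h(c)$ be the entropy of one symbol given its $c$ reads.

\begin{theorem}\label{subst}
Theorem~\ref{main} and Corollary~\ref{cor} hold for an i.i.d.\ source and a substitution-only channel with $C<\infty$, with $\kappa=1$.
\end{theorem}

\begin{proof}
Here $H(X|Y)=nh(c)$. The second bound of Lemma~\ref{entropy} applies to $h(c)$, with the prior $(p_s)_s$ in place of $(P_{sk})_k$. Lemma~\ref{overlap} is unchanged. In Lemma~\ref{erase}, mark occurrences of two symbols $s\ne s'$ instead of blocks. The counts $a$ and $b$ are binomial, with $n$ trials and success probabilities $p_s\omega_c$ and $p_{s'}\omega_c$. Hence $\Pi\le2\exp(-\frac12n\omega_c\min\{p_s,p_{s'}\})$, and the rest follows as before.
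\end{proof}

This completes the proof of the main result.

\section{Results for Specific Error Models}\label{models}

We now compare Theorem~\ref{main} with the predictions of~\cite{DSG}. Nothing in this section is used in the proof above.

\begin{proposition}\label{KL}
Suppose that all rows have the same support, and that $d^{min}$ is attained and lies in $(0,\infty)$. Then $C<d^{min}$, and $c=\lceil\ln(n)/d^{min}\rceil$ reads give $\Pi\to0$.
\end{proposition}

\begin{proof}
Let $d_{kk'}=d^{min}$. Jensen's inequality gives $Z_{kk'}(\lambda)\ge e^{-\lambda d^{min}}$, and equality of the supports gives $Z_{kk'}(1)=1$. So $Z_{kk'}>e^{-d^{min}}$ throughout $[0,1]$, and $C\le C_{kk'}<d^{min}$. Apply Corollary~\ref{cor}(iii) or (iv).
\end{proof}

In general, a positive $d^{min}$ does not even imply logarithmic growth. Let row $k$ be supported on $\{k,\dots,2k\}$ for $k\ge2$, and row $1$ on $\{1,\dots,4\}$. Give $l=k$ weight $2$ and every other point of the support weight $1$, and normalize. The only finite divergence between distinct rows is $d_{21}>0$. However, $Z_{k,k+1}\ge(k-1)/(k+3)$, so $C=0$.

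\subsection{Exponential Insertion-Deletion Error Model}

Here $q_{kl}=q^{|k-l|}(1-q)/(1+q-q^k)$, with $0<q<1$.

\begin{proposition}
In this model,
\[
0<-\frac12\ln\Big(1-\frac{(1-q)^3}{1+q-q^2}\Big)\le C<\infty .
\]
For $q=1/2$ we have $18.9<1/C<19$.
\end{proposition}

\begin{proof}
All entries are positive, so $C<\infty$. For $k<k'$, put $y=1-q^k$. Rows $k$ and $k'$ give the event $\{l\le k\}$ the probabilities
\[
u=\frac{y}{q+y},\qquad v=\frac{q^{k'-k}y}{1+q-q^{k'}}<u .
\]
By Cauchy-Schwarz, $Z_{kk'}(\frac12)\le\sqrt{uv}+\sqrt{(1-u)(1-v)}$. This bound increases with $v\in[0,u]$, so it is largest for $k'=k+1$. Its square is then
\[
1-\frac{(1-q)^2y}{(q+y)(1+qy)},
\]
which decreases in $y\in(0,1]$. Since $y\ge1-q$, the lower bound on $C$ follows.

For $q=1/2$ it reads $C\ge\frac12\ln\frac{10}9=0.05268\ldots$. In the other direction, $Z_{12}(\lambda)=\frac12(0.4^\lambda+1.6^\lambda)$ has its minimum where $4^\lambda=\ln2.5/\ln1.6$. This gives $C\le C_{12}=0.05275\ldots$.
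\end{proof}

The number of reads is thus logarithmic for every $q$. For $q=1/2$, the value $\ln(n)/0.193\approx5.2\ln n$ obtained in~\cite{DSG} is too small by a factor of about $3.7$.

\subsection{Independent Insertion-Deletion Channel Model}

Fix $0<\epsilon<1/2$. Each symbol is deleted with probability $\epsilon$, doubled with probability $\epsilon$, and otherwise kept. Let $f_k$ be the law of the resulting length of a block of $k$ symbols. Row $k$ is $f_k$ conditioned on a nonzero length. It is asserted in~\cite{DSG} that the number of reads grows more slowly than $\ln n$ in this model. In fact it grows faster.

\begin{proposition}
In this model there are constants $A_1,A_2>0$ such that $\Pi\to0$ if $c\le A_1\ln^2n$, while $H(X|Y)\to0$ and $\Pi\to1$ if $c\ge A_2\ln^2n$.
\end{proposition}

\begin{proof}
\emph{Few reads fail.} Let $D$ count the deleted symbols in a block of length $k+1$. By symmetry, $\epsilon f_k(l)/f_{k+1}(l)$ is the conditional mean of $D/(k+1)$ given output length $l$. Conditioning does not increase variance, so
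\[
\sum_l\Big(\sqrt{f_k(l)}-\sqrt{f_{k+1}(l)}\Big)^2\le\sum_l\frac{(f_k(l)-f_{k+1}(l))^2}{f_{k+1}(l)}\le\frac{\operatorname{Var}D}{\epsilon^2(k+1)^2}\le\frac1{\epsilon(k+1)} .
\]
Removing $l=0$ lowers $\sum_l\sqrt{f_k(l)f_{k+1}(l)}$ by at most $\epsilon^k$, and renormalizing raises it. Hence $Z_{k,k+1}(\frac12)\ge1-O(1/k)$. Writing $Q_kQ_{k+1}$ as the minimum times the maximum, Cauchy-Schwarz gives $Z_{k,k+1}(\frac12)^{2c}\le2\omega_c$.

Fix $s$ and take $k'=k+1=\lfloor\ln n/(2\ln(1/p_s))\rfloor$. Then $np_s^{k'}\ge\sqrt n$. If $A_1$ is small, then also $\omega_c\ge\frac12n^{-1/4}$ for large $n$. Lemma~\ref{erase} gives $\Pi\to0$.

\emph{Many reads succeed.} Row $k$ has mean $m_k=k/(1-\epsilon^k)$ and variance at most $2\epsilon k/(1-\epsilon^k)\le2k$. The means increase strictly, because $1/m_k$ is $1-\epsilon$ times the average of $1,\epsilon,\dots,\epsilon^{k-1}$. Their successive gaps tend to $1$. So $g=m_{k'}-m_k$ is bounded away from zero over all $k<k'$. With $z=(m_k+m_{k'})/2$, Cauchy-Schwarz gives
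\[
g^2=\Big(\sum_l(l-z)(q_{k'l}-q_{kl})\Big)^2
\le2\big(1-Z_{kk'}(\tfrac12)\big)\cdot2\sum_l(l-z)^2(q_{kl}+q_{k'l})
\le\big(1-Z_{kk'}(\tfrac12)\big)(16k'+2g^2).
\]
Thus $Z_{kk'}(\frac12)\le e^{-\eta/k'}$ for a constant $\eta>0$. By \eqref{pairs} with $\lambda=\frac12$,
\[
h_s(c)=O\Big(\sum_{k'}p_s^{k'/2}e^{-c\eta/k'}\Big)=O\Big(e^{-\sqrt{c\eta\ln(1/p_s)}}\Big).
\]
The last step bounds $p_s^{k'/4}e^{-c\eta/k'}$ by the arithmetic-geometric mean inequality and sums the remaining factor $p_s^{k'/4}$. Hence $nh(c)\to0$ if $A_2$ is large, and \eqref{chain} completes the proof.
\end{proof}

\subsection{Substitution-only Case}

Suppose that the substitution matrix has positive entries and distinct rows. There are finitely many pairs of rows, and each has $Z_{ss'}(\frac12)<1$, so $C>0$. Proposition~\ref{KL} applies as well and gives $C<d^{min}$. The threshold $\ln(n)/C$ of Theorem~\ref{subst} is therefore logarithmic, with a strictly larger constant than the one given in~\cite{DSG}.

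\section{Related Research}

The model, the two reconstruction criteria and the logarithmic law are from~\cite{DSG}. Equation numbers and claims attributed to that paper refer to its version of January 2016. The later journal version by Magner, Duda, Szpankowski and Grama~\cite{MDSG} studies recovery with high probability and obtains polylogarithmic bounds for specific error models. We have not compared our estimates with its full text, and we claim no priority for the orders of growth in Section~\ref{models}. Pham, Chee, Cai and Vu~\cite{PCCV} study a combinatorial version, with a bounded number of sticky errors.

The exponent $C$ is classical. Chernoff~\cite{Che} found it for testing two hypotheses, and Hellman and Raviv~\cite{HR} related his bound to conditional entropy. For finite alphabets, Levenshtein~\cite{Lev} showed that the least Chernoff information governs reconstruction from repeated transmissions over a memoryless channel. Kanaya and Han~\cite{KH} identified it as the exponent of the posterior entropy. The closest recent work is that of Rameshwar and Weinberger~\cite{RW}, who prove the entropy asymptotics for finite alphabets using Sanov's theorem and Laplace's method. They also obtain a logarithmic error term in the exponent and results on dispersion, which we do not. The content of Theorem~\ref{subst} is thus essentially known. The finite-alphabet statements do not apply directly to sticky channels, where there are infinitely many block lengths and their sum is fixed.

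Our tools also have precedents. Lemma~\ref{overlap} is the lower bound in Chernoff's theorem, and its tilted distribution is the standard one~\cite{Che,SGB}. Our presentation uses minimality directly, so that boundary minimizers, unequal supports and infinite alphabets need no separate treatment. The case $\lambda=1/2$ of \eqref{pairs} is a Bhattacharyya bound on entropy of the kind familiar from polar coding~\cite{Sas}, and also used in~\cite{RW}. Inserting a free exponent into a union bound goes back to Gallager~\cite{Gal}. The marking in Lemma~\ref{erase} is the usual maximal coupling, combined with a genie-aided decoder. What we contribute is the short route from these tools to the single chain \eqref{chain}, valid for arbitrary sticky channels.

\section{Discussion and Conclusion}

For an i.i.d.\ source and a sticky or substitution-only channel with $0<C<\infty$, we have shown that: (i) a fixed number of reads succeeds with exponentially small probability; (ii) $c$ reads leave an entropy of $e^{-cC+o(c)}$ per base in the limit of long sequences; and (iii) accurate and unique reconstruction share the threshold $\ln(n)/C$. The main qualitative conclusions of~\cite{DSG} therefore stand for these channels. Its constant must be replaced, and its conclusion for the independent insertion-deletion model is reversed.

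We do not determine the subexponential factor in $h(c)$. As in~\cite{DSG}, blocks never vanish, and the two kinds of error are treated separately.

\end{document}
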